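# A sharp criterion for highly mixed attractive fixed points of the FastICA algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei proved that the demixing vectors, the attractive fixed points of one-unit FastICA, the local optimizers of the contrast and the fixed points form a chain $\mathbb D\subset\mathbb L\subset\mathbb O\subset\mathbb F$, with $\mathbb D=\mathbb L$ for the kurtosis nonlinearity. In the first part of this work we sharpen the chain for general smooth nonlinearities, with constants independent of the dimension. To each source we attach an index $r$, an explicit multiple of its squared skewness divided by its kurtosis. If all indices stay away from $[4/3,2]$, every attractive fixed point gives a non-vanishing weight to some source. If $N$ indices lie strictly inside this interval, there are exponentially many attractive fixed points whose weights are all $O(N^{-1/2})$. For symmetric unimodal sources and the "tanh" or "Gauss" nonlinearity, an attractive fixed point mixes only a bounded number of sources. In the second part we find the high-dimensional limit law of the randomly initialized algorithm for identically distributed sources. It shows that spurious attractors, when they exist, are reached with a probability that does not tend to zero with the dimension.

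## 1. Introduction

Independent component analysis (ICA) recovers independent sources from an unknown linear mixture [1]. The one-unit FastICA algorithm [2] extracts one source at a time by iterating a map of the unit sphere built from a nonlinearity $G$. Its limit can be *spurious*, that is, still a mixture of several sources.

Wei [3] organized the possible limits into the chain $\mathbb D\subset\mathbb L\subset\mathbb O\subset\mathbb F$. Following Douglas [4], he showed that $\mathbb D=\mathbb L$ for "kurtosis". For "Gauss" and "tanh" he found spurious attractive fixed points numerically, with certain asymmetric bimodal sources. The chain does not say how bad such a point can be. Indeed, $\mathbb O$ can contain the equal mixture of all the sources.

Belkin, Rademacher and Voss [5] extended the kurtosis theory to contrasts that are sums of one-dimensional functions with a convexity property. The "Gauss" and "tanh" contrasts are not of this form. Failures of FastICA and of related methods are exhibited in [6, 7, 8]. In high dimension, [9, 10] study sample complexity, and [11] quantifies the decay of the kurtosis of balanced mixtures. To our knowledge, no dimension-free description of $\mathbb L$ is available for a general nonlinearity.

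The first part of this work gives one. Our main result, Theorem 8, replaces $\mathbb L\subset\mathbb O$ by $\mathbb L\subset\mathbb O\cap\mathbb K_\varepsilon$, where $\mathbb K_\varepsilon$ is the exponentially small part of the sphere on which some source has weight larger than $\varepsilon$. The hypothesis is a condition on the third and fourth cumulants of each source separately, and it is sharp up to its two endpoints. When it fails for identically distributed sources, we list all attractive fixed points outside $\mathbb K_\varepsilon$. Theorem 9 bounds the number of sources in an attractive fixed point. It also extends $\mathbb D=\mathbb L$ from "kurtosis" to a neighbourhood of it that does not shrink with the dimension.

The second part concerns random initialization. After about $\log_3\log d$ steps in dimension $d$, the squared weights of the iterate approach a Poisson–Dirichlet law [12]. The mechanism is the freezing transition of Derrida's random energy model [13]. We deduce that the copies of any attractive fixed point attract a share of the sphere that is bounded below as $d\to\infty$.

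Section 2 recalls the model and the four sets. Section 3 describes $\mathbb L$, Section 4 treats random starts and examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Data model and algorithm

### 2.1 Data model

We observe $\mathbf x=\mathbf A\mathbf s$, where $s_1,\dots,s_d$ are independent with mean $0$ and variance $1$. After whitening, $\mathbf A$ is orthogonal. The algorithm commutes with orthogonal maps, so we take $\mathbf A=\mathbf I$.

For $\mathbf w$ in the unit sphere $\mathcal S$, the coordinate $w_i$ is then the weight of $s_i$ in the output $y=\mathbf w^{\mathsf T}\mathbf s$. Let $n(\mathbf w)$ be the number of nonzero weights, and put
$$\gamma_i=\mathbb E s_i^3,\qquad \kappa_i=\mathbb E s_i^4-3,\qquad \mathbb K_\varepsilon=\{\mathbf w\in\mathcal S:\|\mathbf w\|_\infty>\varepsilon\}.$$
The uniform measure of $\mathbb K_\varepsilon$ is at most $2de^{-d\varepsilon^2/2}$.

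### 2.2 Contrast function and FastICA

Let $g=G'$. The contrast is $\mathcal J(\mathbf w)=\mathbb E G(y)$. FastICA iterates $\mathbf f=\mathbf h/\|\mathbf h\|$, where
$$\mathbf h(\mathbf w)=\mathbb E[g'(y)\mathbf w-g(y)\mathbf s].$$
Convergence is understood up to sign. The usual choices of $G$ are $x^4/4$ ("kurtosis"), $-e^{-x^2/2}$ ("Gauss") and $\log\cosh x$ ("tanh"). We also set
$$\lambda(\mathbf w)=-\mathbf w^{\mathsf T}\mathbf h(\mathbf w)=\mathbb E[yg(y)-g'(y)],\qquad \mathbf H(\mathbf w)=\mathbb E[g'(y)(\mathbf s\mathbf s^{\mathsf T}-\mathbf I)].$$

### 2.3 The four sets

A point $\mathbf v$ is fixed if $\mathbf f(\mathbf v)=\pm\mathbf v$, that is, if $\mathbf h(\mathbf v)=-\lambda\mathbf v\ne0$. Its *multipliers* are the eigenvalues of the differential of the map $\pm\mathbf f$ of $\mathcal S$ that fixes $\mathbf v$. By direct differentiation [3], they are the eigenvalues of the form $\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda$ on $\mathbf v^\perp$.

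**Definition 1.** $\mathbb D=\{\pm\mathbf e_i\}$ is the set of demixing vectors, $\mathbb F$ is the set of fixed points, and $\mathbb O$ is the set of local optimizers of $\mathcal J$ on $\mathcal S$. The set $\mathbb L$ consists of the fixed points whose multipliers all lie in $(-1,1)$.

The definition of $\mathbb L$ in [3] uses the norm of the Jacobian on all of $\mathbb R^d$, and so gives a subset of ours. Our upper bounds on $\mathbb L$ therefore apply to it. For identically distributed sources the two definitions agree at vectors with equal nonzero weights, since there $\mathbf H\mathbf v$ is parallel to $\mathbf v$.

If $w_i=0$, then $h_i$ and the $i$th row and column of $\mathbf H$ vanish by independence. Call a unit vector $\mathbf u$ *admissible* at $\mathbf w$ if $\mathbf u\perp\mathbf w$ and its support lies in that of $\mathbf w$. A fixed point thus belongs to $\mathbb L$ exactly when
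$$|\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda|<1\quad\text{for all admissible }\mathbf u.\tag{1}$$

The spherical Hessian of $\mathcal J$ at a fixed point is the restriction of $\mathbf H-\lambda\mathbf I$ to $\mathbf v^\perp$, so $\mathbb L\subset\mathbb O$. If $\mathbf h$ has no zero on $\mathcal S$, as assumed in [3], the whole chain holds. We need this assumption only when quoting the whole chain.

## 3. Attractive fixed points in arbitrary dimension

### 3.1 Assumptions

Let $Z$ be standard normal and $G_k=\mathbb E G^{(k)}(Z)$. Throughout, we assume:

- $\mathcal A_1$: $G$ is even and $C^7$, its derivatives of orders $4$ to $7$ are bounded, and $G_4\neq0$.
- $\mathcal A_2$: $\mathbb E|s_i|^5\le M$ and $|\kappa_i|\ge\kappa_0>0$ for all $i$.

The three usual nonlinearities satisfy $\mathcal A_1$ (see Section 4.2). The sources may have different laws and kurtoses of both signs. The *index* of source $i$ is
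$$r_i=-\frac{G_6}{2G_4}\,\frac{\gamma_i^2}{\kappa_i}.$$

Multiplying $G$ by a nonzero constant changes none of the four sets, so we normalize $G_4=6$. Put
$$\beta=G_6/12,\qquad \eta=\max_{5\le k\le7}\|G^{(k)}\|_\infty .$$
Then $r_i=-\beta\gamma_i^2/\kappa_i$. Constants $C$ and $O(\cdot)$ may depend on $G$, $M$, $\kappa_0$ and a margin $\delta\in(0,1/3)$. They never depend on $d$.

### 3.2 Expansion of the FastICA function

Write $b=\frac16\mathbb EG^{(4)}(y)$, $c=\frac12\mathbb EG^{(3)}(y)$, $\nu=\frac14\mathbb EG^{(6)}(y)$ and $\mathbf q=(\gamma_iw_i^2)_i$.

**Lemma 2.** *For $\mathbf w\in\mathcal S$, with constants depending only on $M$,*
$$-h_i=c\gamma_iw_i^2+b\kappa_iw_i^3+O(\eta w_i^4),\tag{2}$$
$$b=1+O\Big(\eta\sum|w_i|^3\Big),\qquad c=\beta\sum\gamma_iw_i^3+O\Big(\eta\sum w_i^4\Big).\tag{3}$$
*If $\mathbf u\perp\mathbf w$ and $\varepsilon_{\mathbf u}=\max\{|w_i|:u_i\ne0\}$, then*
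$$\mathbf u^{\mathsf T}\mathbf H\mathbf u=\sum(2c\gamma_iw_i+3b\kappa_iw_i^2)u_i^2+\nu(\mathbf q^{\mathsf T}\mathbf u)^2+O\Big(\eta\varepsilon_{\mathbf u}\sum w_i^2u_i^2\Big).\tag{4}$$

*Proof.* See Appendix A. ∎

The errors in (2) and (4) involve only the weights concerned. This lets us treat fixed points whose weights have very different sizes.

**Lemma 3.** *Let $\mathbf v\in\mathbb F$. If $v_i\ne0$ and $\mathbf u$ is admissible, then*
$$\lambda=c\gamma_iv_i+b\kappa_iv_i^2+O(\eta|v_i|^3),\tag{5}$$
$$\mathbf u^{\mathsf T}\mathbf H\mathbf u=2\lambda+b\sum\kappa_jv_j^2u_j^2+\nu(\mathbf q^{\mathsf T}\mathbf u)^2+O\Big(\eta\varepsilon_{\mathbf u}\sum v_j^2u_j^2\Big).\tag{6}$$

*Proof.* Divide (2) by $v_i$, and substitute the result in (4). ∎

### 3.3 A necessary condition for high mixing

Let $\phi(x)=(1+x)^2/x$. On $[1,3]$ this function increases strictly from $4$ to $16/3$.

**Lemma 4.** *Let $\mathbf v\in\mathbb L$ and $\|\mathbf v\|_\infty\le\varepsilon$, with $\varepsilon$ small enough. Then $c\ne0$, the numbers $z_i=\beta\gamma_iv_i/c$ and $\Lambda=\beta\lambda/c^2$ are $O(1)$, and*
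$$\sum v_i^2z_i=1+O(\varepsilon).\tag{7}$$
*Put $\rho_i=-\kappa_iv_i^2/\lambda$. All but at most four indices $j$ of the support are regular, meaning that for some $\hat\rho_j\in[1,3]$,*
$$\rho_j=\hat\rho_j+O(\varepsilon),\quad z_j=\Lambda(1+\hat\rho_j)+O(\varepsilon),\quad r_j=\Lambda\phi(\hat\rho_j)+O(\varepsilon).\tag{8}$$

*Proof.* We have $b=1+O(\varepsilon)$ and $|\kappa_i|\ge\kappa_0$. So for admissible $\mathbf u\perp\mathbf q$, (6) gives
$$\Big|\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda-2+\sum\rho_iu_i^2\Big|\le C_1\varepsilon\sum|\rho_i|u_i^2 .$$
Any three indices of the support carry such a $\mathbf u$. By (1), at most two indices satisfy $\rho_i\le1-C_1\varepsilon$, and at most two satisfy $\rho_i\ge3/(1-C_1\varepsilon)$. The others satisfy the first relation in (8). Such indices exist because $n(\mathbf v)\ge\varepsilon^{-2}$.

For these indices, (5) reads
$$c\gamma_jv_j=\lambda(1+\hat\rho_j+O(\varepsilon)).\tag{9}$$
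Hence $|\lambda|\le C|c||v_j|$. Since also $v_j^2\le C|\lambda|$, we get $c\ne0$ and $|\lambda|\le Cc^2$.

For every $i$ in the support, (5) gives $v_i^2\le C(|\lambda|+|c||v_i|)$, and so $|v_i|\le C|c|$. Thus $z_i$ and $\Lambda$ are bounded, and $\sum v_i^4\le C\varepsilon|c|$. Dividing the formula for $c$ in (3) by $c$ gives (7).

The last two relations in (8) follow from (9) and the identity $r_j=\beta(\gamma_jv_j)^2/(\lambda\rho_j)$. ∎

**Proposition 5.** *Let $W=\{i:\ 4/3-\delta<r_i<2+\delta\}$. For all small enough $\varepsilon$, every $\mathbf v\in\mathbb L$ satisfies $\|\mathbf v\|_\infty>\varepsilon$ or $\sum_{i\in W}v_i^2>\varepsilon$.*

*Proof.* Suppose both inequalities fail. The regular indices outside $W$ then carry total squared weight $1-O(\varepsilon)$. By (7), there are such indices $j,k$ with $z_j\ge1-O(\varepsilon)$ and $z_k\le1+O(\varepsilon)$. In particular $\Lambda>0$.

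By (8), $r_i=z_i(1+1/\hat\rho_i)+O(\varepsilon)$ for regular $i$. Therefore $r_j\ge4/3-O(\varepsilon)$ and $r_k\le2+O(\varepsilon)$. As $j,k\notin W$, this forces $r_j>2$ and $r_k<4/3$.

On the other hand, the range of $\phi$ in (8) gives
$$r_j\le\tfrac43r_k+O(\varepsilon)\le\tfrac{16}9+O(\varepsilon)<2,$$
a contradiction. ∎

### 3.4 A sufficient condition for high mixing

For a set $I$ of $n$ indices and $0\le\tau\le1$, let $U_\tau(I)$ consist of the unit vectors with support $I$, positive weights and $\max_I w_i\le e^\tau\min_Iw_i$.

**Lemma 6.** *Suppose the pairs $(\gamma_i,\kappa_i)$, $i\in I$, lie within distance $\zeta\le1$ of one of them, $(\gamma,\kappa)$, whose index is $r$. Put $\omega=\zeta+n^{-1/2}$. For $\mathbf w\in U_\tau(I)$, $i\in I$, $t_i=\log(\sqrt n\,w_i)$ and admissible $\mathbf u$,*
$$-h_i=\kappa n^{-3/2}\big[1-r+(3-2r)t_i+O(\tau^2+\omega)\big],\tag{10}$$
$$\lambda=\frac\kappa n\big[1-r+O(\tau+\omega)\big],\qquad \mathbf u^{\mathsf T}\mathbf H\mathbf u=\frac\kappa n\big[3-2r+O(\tau+\omega)\big].\tag{11}$$

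*Proof.* We have $|t_i|\le\tau$ and $\sum e^{2t_i}=n$, so $\sum t_i=O(n\tau^2)$. Hence $\sum w_i^3=n^{-1/2}(1+O(\tau^2))$, and (3) gives
$$c\gamma_i=n^{-1/2}\big(-r\kappa+O(\tau^2+\omega)\big).$$
By (2), $-h_i=\kappa n^{-3/2}[e^{3t_i}-re^{2t_i}+O(\tau^2+\omega)]$. This yields (10) and the formula for $\lambda$.

Since $\mathbf u\perp\mathbf w$,
$$\mathbf q^{\mathsf T}\mathbf u=\sum(\gamma_iw_i-\gamma n^{-1/2})w_iu_i=O\big((\tau+\zeta)n^{-1/2}\big).$$
The last formula now follows from (4). ∎

The limiting multiplier in (11) is
$$\mu(r)=\frac{2r-3}{r-1},$$
and $|\mu(r)|<1$ exactly when $4/3<r<2$.

**Proposition 7.** *There are $\tau,\zeta>0$ and $n_0$ with the following property. In the setting of Lemma 6, if $r\in[4/3+\delta,2-\delta]$ and $n\ge n_0$, then $U_\tau(I)$ contains a point of $\mathbb L$.*

*Proof.* Take $\tau$ small, and then $\omega$ much smaller. By (10), the $h_i$ with $i\in I$ have a common sign, which does not depend on $\mathbf w\in U_\tau(I)$. Moreover,
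$$\log(h_i/h_j)\le|\mu(r)|\tau+C(\tau^2+\omega)\le\tau .$$
So one of $\pm\mathbf f$ maps $U_\tau(I)$ continuously into itself. Radial projection identifies $U_\tau(I)$ with a compact convex subset of a simplex, and Brouwer's theorem gives a fixed point. It satisfies (1) by (11). ∎

### 3.5 Main result

Write $\mathbf v_I=|I|^{-1/2}\sum_{i\in I}\mathbf e_i$.

**Theorem 8.** *There are positive constants $\varepsilon,c_0,C,N_0$, depending only on $G,M,\kappa_0,\delta$, such that the following hold in every dimension.*

*(a) If no $r_i$ lies in $(4/3-\delta,\,2+\delta)$, then $\mathbb L\subset\mathbb O\cap\mathbb K_\varepsilon$. When $\mathbf h$ has no zero on $\mathcal S$, this gives*
$$\mathbb D\subset\mathbb L\subset\mathbb O\cap\mathbb K_\varepsilon\subset\mathbb O\subset\mathbb F.$$

*(b) If $N\ge N_0$ of the $r_i$ lie in $[4/3+\delta,\,2-\delta]$, then $\mathbb L$ contains at least $2^{c_0N}$ points with $\|\mathbf v\|_\infty\le C/\sqrt N$.*

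*(c) If the sources are identically distributed with $r\in[4/3+\delta,\,2-\delta]$, then*
$$\mathbb L\setminus\mathbb K_\varepsilon=\{\pm\mathbf v_I:\ |I|\ge\varepsilon^{-2}\}.$$
*This set has $(2-o(1))2^d$ elements as $d\to\infty$.*

*Proof.* Part (a) is Proposition 5 with $W=\emptyset$.

For (b), the pairs $(\gamma_i,\kappa_i)$ lie in a bounded set, which we cut into finitely many cells of diameter at most $\zeta$. One cell contains $N'\ge c_0N$ of the $N$ sources. These have at least $2^{N'-1}$ subsets $I$ with $|I|\ge N'/2$. For each one, Proposition 7 gives a pair $\pm\mathbf v\in\mathbb L$ with support $I$ and $\|\mathbf v\|_\infty\le e^\tau|I|^{-1/2}$.

Part (c) is proved in Appendix B. ∎

*Remark.* Part (a) is strictly stronger than $\mathbb L\subset\mathbb O$. For identically distributed sources, $\mathbf v_{\{1,\dots,d\}}$ is a critical point of $\mathcal J$ by symmetry. By (11), the eigenvalues of its spherical Hessian are $\kappa(2-r+o(1))/d$. So for $r\ne2$ and large $d$, it lies in $\mathbb O\setminus\mathbb K_\varepsilon$.

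### 3.6 The number of sources in an attractive fixed point

**Theorem 9.** *The following hold in every dimension.*

*(a) Every $\mathbf v\in\mathbb L$ satisfies $n(\mathbf v)\le1+C/|\lambda(\mathbf v)|$.*

*(b) For "tanh" or "Gauss" and symmetric unimodal sources, every $\mathbf v\in\mathbb L$ satisfies $n(\mathbf v)\le K$, where $K$ depends only on $M$ and $\kappa_0$.*

*(c) There is $\eta_0=\eta_0(M,\kappa_0)>0$ such that $\eta\le\eta_0$ implies $\mathbb D=\mathbb L$. At each point of $\mathbb F\setminus\mathbb D$, the multipliers in admissible directions are then $3+O(\eta)$.*

*Proof.* See Appendix C. ∎

By (11), the points of Theorem 8(c) attain the order in (a). The case $\eta=0$ of (c) recovers the kurtosis result of [3, 4]. Part (c) also covers $\log\cosh(ax)$ and $-e^{-a^2x^2/2}$ for small $a>0$, since $\eta=O(a)$ after normalization.

## 4. Spurious solutions from a random start

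### 4.1 Limit law and probability of failure

In this subsection the sources have a common law that does not depend on $d$, and $\mathbf w^{(0)}$ is uniform on $\mathcal S$. We label the sources so that $|w_1^{(0)}|>|w_2^{(0)}|>\cdots$. We choose the sign of each iterate so that its first coordinate is nonnegative, and we regard it as an element of $\ell^2$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $\sigma_1=1$, and let $\sigma_2,\sigma_3,\dots$ be independent uniform signs, independent of the $\Gamma_i$. For $0<\theta<1$, let $\boldsymbol\pi_\theta$ be the unit vector of $\ell^2$ proportional to $(\sigma_i\Gamma_i^{-1/(2\theta)})_{i\ge1}$. Its squared coordinates have the Poisson–Dirichlet law $PD(\theta,0)$ [12].

**Theorem 10.** *Let $d\to\infty$ along a sequence for which integers $k=k(d)$ satisfy $3^{-k}\log d\to\theta\in[1/3,1)$. With probability tending to one, the first $k$ iterates are defined. Moreover, $\mathbf w^{(k)}$ converges in law in $\ell^2$ to $\boldsymbol\pi_\theta$.*

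*Proof.* See Appendix D. ∎

A *copy* of $\mathbf v$ is a vector obtained from $\pm\mathbf v$ by appending zeros and permuting coordinates. Wei [3] showed that copies of a two-dimensional spurious attractor remain attractive. We can now bound their total basin.

**Corollary 11.** *Let $\mathbf v\in\mathbb L$ in some dimension. Then*
$$\liminf_{d\to\infty}\ \mathbb P(\text{FastICA converges to a copy of }\mathbf v)>0 .$$
*In particular, the probability of failure can tend to zero only if $\mathbb L\subset\mathbb D$ in every dimension.*

*Proof.* Arrange that $v_1\ge|v_2|\ge\dots\ge|v_n|>0$, with all other coordinates zero. Appending zeros preserves $\lambda$ and adds only zero multipliers.

We have $|G^{(j)}(x)|\le C(1+|x|)^{4-j}$ for $j\le4$, and $\mathbb E(\mathbf u^{\mathsf T}\mathbf s)^4\le3+|\kappa|$ for unit $\mathbf u$. By Hölder's inequality, $\mathbf h$ and its first two derivatives are bounded on the unit ball, in operator norm and uniformly in $d$. Let $\bar\mu<1$ bound the moduli of the multipliers. For $\mathbf w\in\mathcal S$ near $\mathbf v$ and the appropriate sign,
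$$\|\pm\mathbf f(\mathbf w)-\mathbf v\|\le(\bar\mu+C\|\mathbf w-\mathbf v\|)\|\mathbf w-\mathbf v\|,$$
where $C$ may depend on $\mathbf v$. So $\mathbf v$ attracts an open ball of $\mathcal S$ whose radius $\varrho$ does not depend on $d$.

Next, $\mathbb P(\|\boldsymbol\pi_\theta-\mathbf v\|<\varrho)>0$. Indeed, fix $B$ such that $\sum_{\Gamma_i>1}\Gamma_i^{-1/\theta}\le B$ has positive probability. For large $T$, consider the event that $(0,1)$ contains exactly $n$ points and that they satisfy $|\sigma_i\Gamma_i^{-1/(2\theta)}-Tv_i|<1$. It has positive probability and is independent of the first event. On both events, $\boldsymbol\pi_\theta=\mathbf v+O(1/T)$.

Every sequence $d\to\infty$ has a subsequence to which Theorem 10 applies: choose $k$ with $3^{-k}\log d\in[1/3,1)$, extract a limit, and increase $k$ by one if that limit is $1$. The portmanteau theorem completes the proof. ∎

### 4.2 The usual nonlinearities

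*Example 1 ("Gauss").* Before normalization, $\mathbb EG(x+Z)=-2^{-1/2}e^{-x^2/4}$. Thus $G_4\ne0$ and $G_6/G_4=-5/2$. The index is $r=5\gamma^2/(4\kappa)$, and the critical window is
$$\frac{16}{15}<\frac{\gamma^2}{\kappa}<\frac85 .$$

- The law Bimod$(-0.3,3)$ of [3] is $\frac{10}{11}\mathcal N(-0.3,0.1)+\frac1{11}\mathcal N(3,0.1)$. It has $\gamma=2.43$ and $\kappa=4.941$, so $r\approx1.494$ and $\mu(r)\approx-0.025$. It therefore produces at least $(2-o(1))2^d$ spurious attractors, and a failure probability bounded away from zero for large $d$.
- Standardized Bernoulli$(p)$ sources lie in the window when $1/36<p(1-p)<3/28$, for instance for $0.03\le p\le0.12$.
- The law Bimod$(-0.4,2)$ of [3] has $r=8/3$. Its spurious attractors remain in $\mathbb K_\varepsilon$ in all dimensions.

*Example 2 ("tanh").* The function $G''=\operatorname{sech}^2$ has a positive Fourier transform, so $G_4<0<G_6$ before normalization. The index is again a positive multiple of $\gamma^2/\kappa$. For both nonlinearities, Theorem 8(a) therefore applies whenever each source has zero skewness or negative kurtosis.

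## 5. Conclusion

Whether FastICA can be attracted to a mixture in which every source is negligible is decided by one number per source, with thresholds $4/3$ and $2$. Away from this window, the inclusion $\mathbb L\subset\mathbb O$ improves to $\mathbb L\subset\mathbb O\cap\mathbb K_\varepsilon$ in every dimension. Inside it, $\mathbb L$ is exponentially large. For identically distributed sources, a large dimension does not make spurious attractors negligible. All our results concern the population iteration. The endpoints of the window, sources of zero kurtosis and sampling error are not treated.

## Appendix A. Proof of Lemma 2

We use the classical cumulant expansions (see [14]). For a source $s$, with $\Phi$ and its derivatives evaluated at $s$,
$$\begin{aligned}
\mathbb E[s\Phi]&=\mathbb E\Phi'+O(\|\Phi''\|_\infty),\\
\mathbb E[s\Phi]&=\mathbb E\Phi'+\tfrac\gamma2\mathbb E\Phi''+O(\|\Phi'''\|_\infty),\\
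\mathbb E[s\Phi]&=\mathbb E\Phi'+\tfrac\gamma2\mathbb E\Phi''+\tfrac\kappa6\mathbb E\Phi'''+O(\|\Phi^{(4)}\|_\infty),\\
\mathbb E[(s^2-1)\Phi]&=\gamma\mathbb E\Phi'+(\tfrac\kappa2+1)\mathbb E\Phi''+O(\|\Phi'''\|_\infty).
\end{aligned}$$
Each formula is exact on the polynomials for which its error bound vanishes. The general case follows by subtracting a Taylor polynomial at $0$.

Condition on all sources but $s_i$. The third formula applied to $g(y)$ gives (2). The fourth applied to $g'(y)$ gives
$$H_{ii}=2c\gamma_iw_i+3b\kappa_iw_i^2+6bw_i^2+O(\eta|w_i|^3).\tag{12}$$

*Proof of (3).* For independent centred variables $X_i$ of total variance one and Lipschitz $F$, the Wasserstein bound in the central limit theorem [15, Ch. 3] states that
$$\Big|\mathbb EF\Big(\sum X_i\Big)-\mathbb EF(Z)\Big|\le C\|F'\|_\infty\sum\mathbb E|X_i|^3.$$
With $F=G^{(4)}$ this gives the estimate of $b$.

For $c$, replace the sources one at a time by independent standard normals $Z_i$. Put $y_j=\sum_{i<j}w_iZ_i+\sum_{i>j}w_is_i$. Since $G_3=0$, Taylor's formula gives
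$$2c=\sum_j\Big[\tfrac16\gamma_jw_j^3\,\mathbb EG^{(6)}(y_j)+O(\eta w_j^4)\Big].$$
The Wasserstein bound applied to $y_j+w_jZ_j$ gives $\mathbb EG^{(6)}(y_j)=G_6+O(\eta|w_j|+\eta\sum|w_i|^3)$. Since $(\sum|w_i|^3)^2\le\sum w_i^4$, the estimate of $c$ follows.

*Proof of (4).* Let $D$ denote differentiation, and define
$$P_iF(x)=\mathbb EF(x+w_is_i),\qquad T_iF(x)=\mathbb E[s_iF(x+w_is_i)],$$
$$R_i=T_i-w_iDP_i,\qquad R_i^0=\tfrac12\gamma_iw_i^2D^2P_i .$$
These operators commute. By the first two expansions,
$$\|R_iF\|_\infty\le Cw_i^2\|F''\|_\infty,\qquad\|(R_i-R_i^0)F\|_\infty\le C|w_i|^3\|F'''\|_\infty .$$

For $i\ne j$ we have $H_{ij}=(T_iT_j\prod_{l\ne i,j}P_l\,G'')(0)$. Put $\psi_j=(R_j\prod_{l\ne j}P_l\,G''')(0)=O(\eta w_j^2)$. Expand $T_iT_j$ and use $R_iR_j-R_i^0R_j^0=(R_i-R_i^0)R_j+R_i^0(R_j-R_j^0)$. This gives
$$H_{ij}=6bw_iw_j+w_i\psi_j+\psi_iw_j+\nu q_iq_j+O\big(\eta w_i^2w_j^2(|w_i|+|w_j|)\big).$$
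Together with (12),
$$\mathbf H=\operatorname{diag}(2c\gamma_iw_i+3b\kappa_iw_i^2)+6b\mathbf w\mathbf w^{\mathsf T}+\mathbf w\boldsymbol\psi^{\mathsf T}+\boldsymbol\psi\mathbf w^{\mathsf T}+\nu\mathbf q\mathbf q^{\mathsf T}+\mathbf E,$$
where
$$|\mathbf u^{\mathsf T}\mathbf E\mathbf u|\le C\eta\Big[\sum|w_i|^3u_i^2+\sum|w_i|^3|u_i|\sum w_j^2|u_j|\Big]\le2C\eta\varepsilon_{\mathbf u}\sum w_i^2u_i^2$$
by Cauchy–Schwarz. The three terms with a factor $\mathbf w$ vanish as forms on $\mathbf w^\perp$. ∎

## Appendix B. Proof of Theorem 8(c)

By symmetry, $\mathbf h(\mathbf v_I)$ is parallel to $\mathbf v_I$. Lemma 6 with $\tau=\zeta=0$ then shows that $\pm\mathbf v_I\in\mathbb L$ for large $|I|$.

Conversely, let $\mathbf v\in\mathbb L$ have support $I$, of size $n$, and $\|\mathbf v\|_\infty\le\varepsilon$. Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in $d$ and $\mathbf v$.

*The weights are nearly equal.* By (8), $\Lambda$ is bounded below by a positive constant. Since $\phi$ is strictly increasing, the $\hat\rho_j$ of the regular indices agree up to $o(1)$. Then (7) and (8) give, for regular $j$,
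$$z_j=1+o(1),\qquad\rho_j=\frac1{r-1}+o(1),\qquad\Lambda=1-\frac1r+o(1).$$
Multiplying (5) by $\beta/c^2$ gives $\Lambda=z_i-z_i^2/r+O(\varepsilon)$ for every $i\in I$. So each $z_i$ is $1+o(1)$ or $r-1+o(1)$. As $v_i=cz_i/(\beta\gamma)$, all weights have the same sign and are of order $|c|$. Also, $|\lambda|$ is of order $c^2$.

Suppose $z_i=r-1+o(1)$ for some $i$. Since $\rho_i$ is proportional to $z_i^2$, we get $\rho_i=r-1+o(1)$. Let $\mathbf u$ be the normalization of $\mathbf e_i-v_i\mathbf v$. Then $\mathbf q^{\mathsf T}\mathbf u=O(c^2)$, and (6) gives $\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda=3-r+o(1)>1$. This contradicts (1). Hence, up to sign, $\mathbf v\in U_\tau(I)$ with $\tau=o(1)$.

*The weights are equal.* Suppose $v_i\ne v_j$ with $i,j\in I$. Rotate $\mathbf v$ in the $(i,j)$ plane, at unit angular speed, along the short arc that exchanges these two weights. The arc stays in $U_\tau(I)$, and both its ends are critical points of $\mathcal J$.

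Let $\mathbf u=w_i\mathbf e_j-w_j\mathbf e_i$. By Lemma 6, the second derivative of $\mathcal J$ along the arc is
$$\mathbf u^{\mathsf T}\mathbf H\mathbf u+w_ih_i+w_jh_j=\|\mathbf u\|^2\,\frac\kappa n\,(2-r+o(1))\ne0 .$$
This contradicts Rolle's theorem. ∎

## Appendix C. Proof of Theorem 9

(a) Let $n=n(\mathbf v)\ge2$. The two smallest nonzero weights satisfy $v_i^2\le1/(n-1)$. Take an admissible $\mathbf u$ supported on them. By (1) and (6),
$$|\lambda|<|\mathbf u^{\mathsf T}\mathbf H\mathbf u-2\lambda|\le C/(n-1).$$

(b) We first show that $\max(|b|,|\lambda|)\ge b_0$ for an absolute constant $b_0>0$. Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner). Such a variable has the law of $RU$, with $U$ uniform on $[-1,1]$ and $R\ge0$ independent of $U$ (Khinchin). See [16] for both facts. For $y$ we have $\mathbb ER^2=3$.

We work with the unnormalized $G$. Then $6b=\mathbb E[G'''(R)/R]$, where the integrand, extended continuously to $R=0$, is bounded. Likewise, $\lambda$ is the mean of a continuous function of $R$ of at most linear growth. Both are therefore continuous on the weakly compact set of laws with $\mathbb ER^2\le3$. It suffices to show that they have no common zero on this set.

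For "tanh", $G'''(R)/R=-2\tanh R\,\operatorname{sech}^2R/R<0$, so $b\neq0$. For "Gauss",
$$-6b=\mathbb E\big[(3-R^2)(e^{-R^2/2}-e^{-3/2})\big]+e^{-3/2}(3-\mathbb ER^2).$$
This is positive unless $R=\sqrt3$ almost surely. In that case $\mathbb Eg'(y)=e^{-3/2}$, and by Jensen's inequality
$$\lambda=\mathbb Ee^{-y^2/2}-2e^{-3/2}\ge e^{-1/2}-2e^{-3/2}>0 .$$
This proves the claim.

If $|\lambda|\ge b_0$, part (a) bounds $n$. If $|b|\ge b_0$, take $\mathbf u$ as in (a). Since all $\gamma_i$ vanish, (5) gives $\lambda=b\kappa_iv_i^2(1+O(n^{-1/2}))$ on the support of $\mathbf u$. Then (6) gives $\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda=3+O(n^{-1/2})$, and (1) bounds $n$.

(c) Here the constants depend only on $M$ and $\kappa_0$. By (3), $b=1+O(\eta)$ and $|c|\le C\eta\|\mathbf v\|_\infty$. Also $|\nu|\le\eta$. By (2), $\lambda(\mathbf e_i)=\kappa_i+O(\eta)\ne0$, so $\mathbb D\subset\mathbb L$.

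Let $\mathbf v\in\mathbb F\setminus\mathbb D$. Equation (5) at the largest weight gives $|\lambda|\ge\frac12\kappa_0\|\mathbf v\|_\infty^2$. At any other nonzero weight it gives $|\lambda|\le C\eta\|\mathbf v\|_\infty^2+Cv_i^2$. For small $\eta$, all nonzero weights are thus comparable, and $\lambda=\kappa_iv_i^2(1+O(\eta))$. By (6), $\mathbf u^{\mathsf T}\mathbf H\mathbf u/\lambda=3+O(\eta)$ for every admissible $\mathbf u$. ∎

## Appendix D. Proof of Theorem 10

Put $L=\log d$ and $m=3^k$, so that $m/L\to1/\theta$ and $k=O(\log L)$. Write $\mathbf w^{(0)}=\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi$ standard Gaussian. We abbreviate "with probability tending to one" to w.h.p.

Suppose $\mathbf w=\mathbf Y/\|\mathbf Y\|$ and $\|\mathbf w\|_\infty$ is small. By (2) and (3), $\mathbf h(\mathbf w)$ is a nonzero multiple of a vector $\mathbf Y^+$ with
$$Y_i^+=Y_i^3(1+O(|w_i|))+aY_i^2,\tag{13}$$
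$$|a|\le C\Big(\frac{|\sum Y_i^3|}{\|\mathbf Y\|^2}+\frac{\sum Y_i^4}{\|\mathbf Y\|^3}\Big)\le2C\,\frac{\sum|Y_i|^3}{\sum Y_i^2}.\tag{14}$$
Starting from $\mathbf Y^{(0)}=\boldsymbol\xi$, this defines vectors $\mathbf Y^{(j)}$ proportional to $\mathbf w^{(j)}$, because $\mathbf f$ is odd. We compare $Y_i^{(j)}$ with $\xi_i^p$, where $p=3^j$, and check at each step that $\|\mathbf w^{(j)}\|_\infty$ is small.

**Step 1: the first iterations.** Let $j_1$ be the largest $j$ with $3^j\le\sqrt L$. W.h.p. the following three statements hold:

- $\max|\xi_i|\le B:=\sqrt{2L}$;
- at least $d/4$ coordinates satisfy $|\xi_i|\ge1$;
- $|\sum_i\xi_i^{3p}|\le d^{2/3}$ for all $j\le j_1$.

The last follows from Chebyshev's inequality, since $3p$ is odd and $\mathbb EZ^{6p}\le(6p)^{3p}=d^{o(1)}$.

Let $\Delta_j=\max_i|Y_i^{(j)}-\xi_i^p|$. While $\Delta_j\le1/2$, we have $\|\mathbf Y^{(j)}\|^2\ge d/16$ and $|Y_i^{(j)}|\le2B^p=d^{o(1)}$. So (13) applies, and the first bound in (14) gives
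$$\Delta_{j+1}\le CB^{6p}(\Delta_j+d^{-1/3}).$$
Since $\Delta_0=0$ and $\prod_{j<j_1}2CB^{6\cdot3^j}=d^{o(1)}$, induction gives $\Delta_j\le d^{-1/4}$ for $j\le j_1$.

**Step 2: up to iteration $k-1$.** For $j_1\le j\le k-1$, define $t_j>0$ and $\delta_j$ by
$$t_j^2=\tfrac25m+(j-j_1)L^{3/4},\qquad\delta_j=4^je^{-L^{1/5}}.$$
Uniformly in $j$, $t_j^2=(2/5+o(1))m$ and $\delta_j=o(1)$. We claim that w.h.p., for all these $j$,
$$|Y_i^{(j)}/\xi_i^p-1|\le\delta_j\ \text{ if }|\xi_i|\ge t_j,\qquad|Y_i^{(j)}|\le2t_j^p\ \text{ otherwise}.\tag{15}$$
Step 1 gives the case $j=j_1$.

Let $Q(t)=\mathbb P(|Z|\ge t)$ and $N_j=\#\{i:|\xi_i|\ge t_j\}$. Since $\theta\ge1/3$, we have $dQ(t_j)\ge d^{2/5-o(1)}$. Hence w.h.p. $N_j\ge dQ(t_j)/2$ for all $j$.

Given $|Z|\ge t$, the variable $V=(Z^2-t^2)/2$ has density proportional to $e^{-v}(t^2+2v)^{-1/2}$. It is therefore stochastically smaller than a standard exponential. For $j\le k-2$ we have $3p/t_j^2\le5/6$. So, given $|Z|\ge t_j$, the variable $(|Z|/t_j)^{3p}\le e^{5V/6}$ has mean at most $6$. By Markov's inequality and a union bound, w.h.p.
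$$\sum_{|\xi_i|\ge t_j}|\xi_i|^{3p}\le L\,t_j^{3p}N_j\qquad(j_1\le j\le k-2).$$

Assume (15) at a step $j\le k-2$. Splitting the coordinates at $t_j$ gives $\sum|Y_i|^3/\sum Y_i^2\le CLt_j^p$. Consequently,
$$\|\mathbf w^{(j)}\|_\infty^3\le\frac{\sum|Y_i|^3}{\|\mathbf Y\|^3}\le\frac{CL}{\sqrt{N_j}}\le d^{-1/5+o(1)},\qquad|a|\le CLt_j^p .$$
Since $p\ge\sqrt L/3$ and $t_{j+1}^2\le2L$, we also have $(t_j/t_{j+1})^p\le e^{-L^{1/4}/12}$. Thus $\|\mathbf w^{(j)}\|_\infty$ and $|a|/t_{j+1}^p$ are both $o(\delta_j)$.

If $|\xi_i|\ge t_{j+1}$, then (13) gives $Y_i^+=Y_i^3(1+o(\delta_j))$, so the new relative error is at most $4\delta_j$. Otherwise $|Y_i|\le(1+\delta_j)t_{j+1}^p$, and so $|Y_i^+|\le2t_{j+1}^{3p}$. This proves (15).

**Step 3: convergence in $\ell^6$ at iteration $k-1$.** Order the coordinates. By the usual representation of uniform order statistics, we may take $Q(|\xi_i|)=\Gamma_i/\Gamma_{d+1}$ and $\operatorname{sign}(\xi_i\xi_1)=\sigma_i$. From $Q(t)\sim\sqrt{2/\pi}\,e^{-t^2/2}/t$ we get, for fixed $i$,
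$$\xi_1^2/(2L)\to1,\qquad(\xi_1^2-\xi_i^2)/2\to\log(\Gamma_i/\Gamma_1).$$
Put $\mathbf X=\mathbf Y^{(k-1)}/\xi_1^{m/3}$. By (15), in probability,
$$X_i\to X_i^\infty:=\sigma_i(\Gamma_1/\Gamma_i)^{1/(6\theta)} .$$

The coordinates with $|\xi_i|<t_{k-1}$ contribute to $\sum X_i^6$ at most
$$64\,d\,(t_{k-1}^2/\xi_1^2)^m=d^{\,1-\theta^{-1}\log(5\theta)+o(1)}.$$
This tends to zero, because $\log(5\theta)>\theta$ on $[1/3,1]$.

For the other coordinates, $|\xi_1/\xi_i|$ is bounded, and so $e^{-(\xi_1^2-\xi_i^2)/2}\le C\Gamma_1/\Gamma_i$. Fix $\chi\in(1,1/\theta)$. Since $2m/\xi_1^2\to1/\theta$, w.h.p. all these coordinates satisfy
$$X_i^6\le2(\xi_i^2/\xi_1^2)^m\le2e^{-m(\xi_1^2-\xi_i^2)/\xi_1^2}\le C(\Gamma_1/\Gamma_i)^\chi .$$
The last bound is almost surely summable. Hence $\mathbf X\to\mathbf X^\infty$ in $\ell^6$, in probability.

**Step 4: the last iteration.** Passing to subsequences, we may assume that this convergence is almost sure. Write $S_l=\sum|X_i|^l$. Since $1/(3\theta)\le1$, we have $\mathbf X^\infty\notin\ell^2$. Hence $S_2\to\infty$ and $\|\mathbf w^{(k-1)}\|_\infty\to0$.

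For fixed $n$, put $\Sigma_n=\sum_{i>n}X_i^6$. Hölder's inequality gives
$$S_3\le Cn+S_2^{3/4}\Sigma_n^{1/4},\qquad S_4\le Cn+S_2^{1/2}\Sigma_n^{1/2}.$$
Letting $d\to\infty$ and then $n\to\infty$ shows that $S_3=o(S_2^{3/4})$ and $S_4=o(S_2^{1/2})$.

Divide (13) by $\xi_1^m$. By (14), the quadratic term has squared $\ell^2$ norm at most $CS_3^2S_4/S_2^2$, which tends to zero. The cubic term converges in $\ell^2$ to $((X_i^\infty)^3)_i$. This vector is a positive multiple of $\boldsymbol\pi_\theta$. ∎
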